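\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assum}{Assumption}[section]
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sG}{\mathsf{G}}
\newcommand{\sI}{\mathsf{I}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\cU}{\mathcal{U}}

\title{Exact log-concave sampling with $\widetilde O(\kappa d)$ function evaluations
by random-direction Langevin Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Drawing samples from a density $p\propto e^{-f}$ on $\RR^d$, with $f$ smooth and strongly convex, is a basic task in Bayesian computation. When only values of $f$ are available, the cost of a sampler is the number of values it requests. For a fixed condition number $\kappa$, the variance-reduced Langevin method of Ding and Li reaches Wasserstein error $\epsilon$ with $\widetilde O(\max\{d^{4/3}/\epsilon^{2/3},d^{1/2}/\epsilon\})$ values. Later methods cost $\widetilde O(\kappa d)$ times a power of $\log(1/\epsilon)$. All of these samplers are biased.

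We remove the bias at nearly linear cost. Our algorithm returns a point whose law is \emph{exactly} $p$, using an expected $O(\kappa d\log^5(2\kappa d))$ values of $f$ after a short optimization phase. It needs no warm start and no regularity beyond a Lipschitz gradient. The dependence on $d$ is optimal up to the logarithmic factor.

The construction has two parts. The first is a Langevin-type process, driven by finite differences in random directions, that preserves $p$ exactly. The second is a regeneration scheme that turns a coupling of just two trajectories into an exact sampler.
\end{abstract}

\section{Introduction}

Monte Carlo methods in Bayesian statistics, data assimilation and inverse problems start from independent draws of a target density $p\propto e^{-f}$. The benchmark case is a potential $f:\RR^d\to\RR$ that is $\mu$-strongly convex with an $L$-Lipschitz gradient. Its condition number is $\kappa=L/\mu$. In many applications $f$ is computed by a black box, and one gradient then costs about $d$ evaluations of $f$.

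Ding and Li~\cite{DL} studied Langevin Monte Carlo (LMC) with one finite difference per iteration. Their method RCAD-U-LMC reduces variance by storing old partial derivatives. For fixed $\mu$ and $L$, it reaches error $\epsilon$ in $W_2$ with $\widetilde O(\max\{d^{4/3}/\epsilon^{2/3},d^{1/2}/\epsilon\})$ evaluations.

Much better approximate samplers are now known. The Zigzag sampler needs $\widetilde O(\kappa^{1/2}d^{7/4}+\kappa d^{5/4})$ partial derivatives~\cite{LuLuo}. With full gradients, $\widetilde O(\kappa^{2/3}d^{1/3})$ queries~\cite{CCRZ} or $\widetilde O(\kappa d^{1/5})$ queries~\cite{Cloud} suffice, and $\widetilde O(\kappa^{1/2}d^{1/4})$ suffice from a warm start~\cite{PBPS,YGC}. For $\kappa=2$ and constant accuracy the number of gradient queries is $d^{o(1)}$~\cite{OAI}, but it cannot be polylogarithmic in $d$~\cite{ZS}.

Counted in evaluations of $f$, the best dependence on $d$ belongs to methods that avoid gradients. Ascolani, Lavenant and Zanella~\cite{ALZ} proved that each update of the random-scan Gibbs sampler contracts relative entropy by a factor $1-1/(\kappa d)$. Kook and Vempala~\cite{KV} reach error $\epsilon$ in R\'enyi divergence of order $q$ with $\widetilde O(q\kappa d\log^3(1/\epsilon))$ evaluations from a warm start.

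None of these results covers $\epsilon=0$. Exact samples can be drawn by rejection from a Gaussian, which may take $\kappa^{d/2}$ trials. In fixed dimension, $O(\log(1+\kappa))$ gradient queries are enough~\cite{OW}. Coupling from the past~\cite{PW,MG} is also exact, but it requires a certificate that every initial state has been forgotten. A bound on the mixing time does not provide one.

\subsection{Contribution}

We prove that an exact sample costs no more than the $\widetilde O(\kappa d)$ bound for an approximate one, up to logarithms of $\kappa d$ (Theorem~\ref{thm:main}). The oracle and the assumptions on $f$ are those of RCAD-U-LMC. To our knowledge, no exact sampler with nearly linear cost was known for this class, even for $\kappa=2$. Table~\ref{tab} gives the comparison.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|}
\hline
Algorithm & Error & Evaluations\\ \hline
RCAD-U-LMC~\cite{DL} ($\mu,L$ fixed) & $\epsilon$ & $\widetilde O(\max\{d^{4/3}/\epsilon^{2/3},d^{1/2}/\epsilon\})$\\ \hline
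Path-space rejection~\cite{CCRZ} & $\epsilon$ & $\widetilde O(\kappa^{2/3}d^{4/3})$\\ \hline
Reflected proximal methods~\cite{PBPS,YGC} (warm start) & $\epsilon$ & $\widetilde O(\kappa^{1/2}d^{5/4})$\\ \hline
Gaussian cloud sampler~\cite{Cloud} & $\epsilon$ & $\widetilde O(\kappa d^{6/5})$\\ \hline
Gibbs sampler~\cite{ALZ} & $\epsilon$ & $\widetilde O(\kappa d)$\\ \hline
Algorithm~\ref{alg} & $0$ & $O(\kappa d\log^5(2\kappa d))$\\ \hline
\end{tabular}
\caption{Cost of one sample, leaving out the search for a point near the mode. A gradient counts as $d$ evaluations and a Gibbs update as one. $\widetilde O$ hides powers of $\log(\kappa d/\epsilon)$. Each $\epsilon$ is measured in the metric of the cited paper. The last row is an expected cost.}
\label{tab}
\end{table}

The first ingredient is a velocity-jump version of underdamped Langevin dynamics. Each jump uses one finite difference in a uniformly random direction, and rare reversals of the velocity make $p$ exactly invariant. Without the reversals, two trajectories driven by the same noise approach each other except with probability $e^{-\Omega(d\log(2\kappa d))}$. This is small enough to compare transition densities pointwise.

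The second ingredient is regeneration at a \emph{random atom} (Theorem~\ref{thm:atom}). We cannot evaluate the transition densities. However, once the driving noise is fixed, the transition law has a point mass, and the pointwise comparison bounds this mass from below for every initial state at once. That bound serves as the certificate for coupling from the past.

The gain is in accuracy, and we do not accelerate in $\kappa$. At a fixed $\epsilon>0$, the bounds of~\cite{CCRZ,PBPS,YGC} are smaller when $\kappa$ is large enough. The bound of~\cite{ALZ} has fewer logarithms and holds with a coordinate-wise condition number.

\subsection{Organization}
Section~\ref{sec:ing} reviews the tools we build on, and Section~\ref{sec:not} fixes the model. Section~\ref{sec:neg} gives a lower bound. The algorithm and the main theorem are in Section~\ref{sec:main}. The appendices contain the proofs.

\section{Essential ingredients}\label{sec:ing}

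\subsection{Finite differences in a random direction}
For a unit vector $\e$ and a spacing $\eta>0$, put
\begin{equation}\label{eq:fd}
g(x,\e)=\frac{f(x+\eta\e)-f(x-\eta\e)}{2\eta},\qquad\text{so that}\qquad |g(x,\e)-\e\cdot\nabla f(x)|\le \frac{L\eta}{2}.
\end{equation}
RCAD draws $\e$ from the coordinate axes. We draw it uniformly from the sphere, in the spirit of simultaneous perturbation~\cite{Spall}, an option that Ding and Li raise as future work. In both cases $\EE[\e\e^\top]=I_d/d$. On the sphere one also has $\EE e^{y\cdot\e}\le e^{|y|^2/(2d)}$, and therefore
\begin{equation}\label{eq:sphere}
\PP(|y\cdot\e|>s)\le2\exp\Big(-\frac{ds^2}{2|y|^2}\Big).
\end{equation}

\subsection{Underdamped Langevin dynamics and velocity jumps}
The underdamped Langevin dynamics has the drift $\dot x=v$, $\dot v=-\gamma v-\nabla f(x)$. With the appropriate noise, it preserves
\[
p_2=p\otimes\mathcal N(0,I_d).
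\]
For large friction $\gamma$, two copies with the same noise contract in a twisted Euclidean norm~\cite{Cheng}.

The law $p_2$ can also be preserved by moving along straight lines and letting $v$ jump~\cite{BFR,MRZ}. Our jumps redraw one component of $v$, as in Andersen dynamics~\cite{BE}. The new component has a skewed Gaussian law, as in the Barker proposal~\cite{LZ}. The remaining imbalance is cancelled by the positive-part rule of the Zigzag sampler~\cite{BFR}.

\subsection{Regeneration and Bernoulli factories}
If a Markov kernel dominates a fixed nonzero measure from every state, its invariant law is a geometric mixture. This is the multigamma coupler of Murdoch and Green~\cite{MG}. Sampling the mixture normally requires transition densities. When the chain has a fixed atom, Bernoulli factories can replace the densities; see Asmussen, Glynn and Thorisson~\cite{AGT} and Lee, Doucet and \L atuszy\'nski~\cite{LDL}. These works are the closest precedent for Theorem~\ref{thm:atom}.

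A \emph{$t$-coin} is a procedure that succeeds with probability $t$, independently at each call. We use the following special case of a theorem of Huber.

\begin{lemma}[\cite{Huber}]\label{lem:huber}
There is an algorithm that, given a $t$-coin with unknown $t\in[0,1/3]$, produces a $2t$-coin. Its expected number of calls to the $t$-coin is bounded by an absolute constant.
\end{lemma}

\section{Notations}\label{sec:not}

\subsection{Assumption}
\begin{assum}\label{as}
The function $f:\RR^d\to\RR$ is differentiable and $\mu$-strongly convex, and $\nabla f$ is $L$-Lipschitz.
\end{assum}
We rescale $x$ so that $L=1$ and $\mu=1/\kappa$. Markov kernels act on measures from the right, so $\sK\sM$ means ``first $\sK$, then $\sM$''. We identify a measure with its density when it has one. The uniform law on the cube with center $x$ and side $r$ is $\cU_r(x)$.

\subsection{Cost and exactness}
An algorithm receives $d,\mu,L$ and an arbitrary point $x^{\rm in}$, and may request values of $f$. Its \emph{cost} is the number of requests. Arithmetic is exact, and uniform and Gaussian random variables are available. Explicit functions that do not involve $f$, such as a quantile function or an integral over the sphere, can be evaluated. The algorithm is \emph{exact} if, for every $f$ satisfying Assumption~\ref{as}, it stops almost surely and its output has law $p$. We write $\Delta=f(x^{\rm in})-\min f$.

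\section{Sublinear cost, a negative result}\label{sec:neg}
A standard Gaussian conditioning argument shows that the factor $d$ cannot be avoided.

\begin{theorem}\label{thm:lower}
Let $f(x)=|x|^2/2-y\cdot x$ with $y\sim\mathcal N(0,2I_d)$, and let $x^{\rm in}=0$, so that $\kappa=1$ and $\EE\Delta=d$. Averaged over $y$, every exact algorithm has expected cost at least $d/2$.
\end{theorem}
The proof is in Appendix~\ref{app:lower}.

\section{Random directions with regeneration, a positive result}\label{sec:main}

\subsection{Algorithm}
Let $A$ be a large absolute constant, and set
\begin{equation}\label{eq:par}
\begin{gathered}
\ell=\log(A\kappa d),\qquad R=A\sqrt{d\ell},\qquad r=\frac1{R\sqrt d},\qquad \Lambda=A^2\ell,\\
\gamma=2\Lambda^2,\qquad T=A^3\gamma\kappa\ell,\qquad \eta=e^{-A^3\ell},\qquad\delta=e^{-A\ell}.
\end{gathered}
\end{equation}
The algorithm first finds a point $x^0$ with $f(x^0)-\min f\le d$. It then uses the following objects.

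\paragraph{The uncorrected dynamics.}
Let $\chi(s)=\max\{-\Lambda,\min\{s,\Lambda\}\}$, and let $\varphi$ be the standard normal density on $\RR$. For $|u|\le1/(2\Lambda)$,
\[
\varphi_u(s)=(1-u\chi(s))\varphi(s)
\]
is a probability density between $\varphi/2$ and $3\varphi/2$. Let $S_u$ be its quantile function.

A \emph{seed} $\sigma$ consists of a velocity $v_0\sim\mathcal N(0,I_d)$ and a Poisson process of rate $\gamma d$ on $[0,T]$. Each Poisson time carries a uniform unit vector $\e$ and a uniform $\xi\in(0,1)$. All of these are independent. Starting from $(x,v_0)$, the particle follows $\dot x=v$, and at each Poisson time it receives the \emph{kick}
\begin{equation}\label{eq:kick}
v\leftarrow v+\big(S_u(\xi)-v\cdot\e\big)\e,\qquad u=\chi(g(x,\e))/\gamma .
\end{equation}
Each kick costs two evaluations. We write $Y_\sigma(x)$ for the position at time $T$.

\paragraph{The corrected dynamics.}
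Define
\begin{equation}\label{eq:D}
\begin{aligned}
D_0(y,v)&=y\cdot v-d\,\EE_\e[\chi(y\cdot\e)\chi(v\cdot\e)],\\
D(x,v,\e)&=D_0(\nabla f(x),v)+d\,\big[\chi(\nabla f(x)\cdot\e)-\chi(g(x,\e))\big]\chi(v\cdot\e).
\end{aligned}
\end{equation}
The corrected dynamics follows the same rules, and in addition \emph{flips} $v\leftarrow-v$ at the rate
\[
\varrho(x,v)=\EE_\e\max\{D(x,v,\e),0\}.
\]
The flips use fresh randomness that is not part of the seed. Let $\sP_\sigma(x,\cdot)$ be the law of the position at time $T$ given the seed, and let $\sP=\EE\sP_\sigma$. Lemma~\ref{lem:dyn} shows how to sample $\sP_\sigma$ from values of $f$ alone.

\paragraph{Two Metropolis steps.}
For $U\in[0,1)^d$, let $[x]_U$ be the point of the lattice $r(\mathbb Z^d+U)$ nearest to $x$. The kernel $\sG_U$ proposes $[x]_U$ and accepts it with probability $\min\{1,e^{f(x)-f([x]_U)}\}$. For uniform $U$ the proposal has law $\cU_r(x)$; this is Wilson's multishift coupling~\cite{Wilson}. Hence $\sG=\EE\sG_U$ preserves $p$.

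Let $\sI$ be the independence Metropolis kernel for $p$ with the proposal density
\[
q=\tfrac12\,\cU_r(x^0)+\tfrac12\,\mathcal N(x^0,4\kappa I_d),
\]
and put $\sK=\tfrac12\sI+\tfrac12\sI\sG\sP\sG$.

\paragraph{The reference measure.}
Draw $\bar x\sim\cU_r(x^0)$ and a seed $\sigma$. Then draw $y\sim\cU_{r'}(Y_\sigma(\bar x))$, where $r'=(1-\frac1{2d})r$. Discard $y$ if $f(y)>f(x^0)+Ad\ell$. Let $\nu$ be the resulting sub-probability measure.

\paragraph{The random atom.}
Let $\omega=(\sigma,U,\bar x)$ consist of a seed, a uniform shift and a point $\bar x\sim\cU_r(x^0)$, all independent. Put
\[
\sM_\omega=\sP_\sigma\sG_U,\qquad z_\omega=[Y_\sigma(\bar x)]_U .
\]
With $\theta=1/64$, define
\begin{equation}\label{eq:ab}
\alpha_\omega(x)=\sK\sM_\omega(x,\{z_\omega\}),\qquad \beta_\omega=\frac\theta2\,\nu\sM_\omega(\{z_\omega\}).
\end{equation}
These numbers are never computed. An $\alpha_\omega(x)$-coin is obtained by drawing from $\sK\sM_\omega(x,\cdot)$ and comparing the result with $z_\omega$. A $\beta_\omega$-coin is obtained in the same way from $\nu$ and an extra $\theta/2$-coin, with a discarded draw counting as a failure.

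\begin{algorithm}[htb]
\caption{\textbf{Exact random-direction LMC}}\label{alg}
\textbf{Preparation:} From $x^{\rm in}$, iterate $x\leftarrow x-\hat g$, where $\hat g$ is a finite-difference gradient with error at most $\frac14\sqrt{d/\kappa}$. Stop when $|\hat g|\le\sqrt{d/\kappa}$, and call the current point $x^0$.

\textbf{Run:}
\begin{enumerate}
\item For $j=1,2,\dots$, draw an independent $\omega_j$ and toss a $\beta_{\omega_j}$-coin. Let $N$ be the index of the first success. Set $X=z_{\omega_N}$.
\item For $j=N-1,\dots,1$:
\begin{enumerate}
\item Draw $Z\sim\sK\sM_{\omega_j}(X,\cdot)$.
\item If $Z=z_{\omega_j}$, toss a $\beta_{\omega_j}/\alpha_{\omega_j}(X)$-coin (Lemma~\ref{lem:ratio}), and on success return to (a).
\item Set $X=Z$.
\end{enumerate}
\end{enumerate}
\textbf{Output:} $X$.
\end{algorithm}

\subsection{Exactness and numerical cost analysis}

\begin{theorem}\label{thm:main}
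There is an absolute constant $A$ such that, under Assumption~\ref{as}, Algorithm~\ref{alg} stops almost surely and its output has law exactly $p$. The expected number of evaluations of $f$ is
\[
O\Big(\kappa d\,\big[\log^5(2\kappa d)+\log(1+\Delta)\big]\Big),
\]
with an absolute implied constant.
\end{theorem}

The proof is in Appendix~\ref{app:main}. Independent runs give i.i.d.\ samples of $p$, so the error is zero in $W_2$, in total variation and in every R\'enyi divergence. Appending an independent Gaussian velocity gives an exact sample of the phase-space target in~\cite{DL}.

The proof rests on a statement about general Markov kernels.

\begin{theorem}\label{thm:atom}
Let $\sK$ be a kernel, $\nu$ a sub-probability measure and $\theta\in(0,1]$. Let $\sM_\omega$ and $z_\omega$ be a kernel and a point that depend measurably on a random variable $\omega$. Define $\alpha_\omega,\beta_\omega$ by~\eqref{eq:ab}, and suppose that
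\begin{enumerate}
\item[(i)] $\sK$ and $\sM=\EE\sM_\omega$ preserve $p$;
\item[(ii)] $\sK(x,\cdot)\ge\theta\nu$ for every $x$;
\item[(iii)] $\bar\beta=\EE\beta_\omega>0$.
\end{enumerate}
Then Steps 1 and 2 of Algorithm~\ref{alg} return an exact sample of $p$, at expected cost $O((B_0+B_1)/\bar\beta)$. Here $B_0$ is the mean cost of computing $z_\omega$ and tossing one $\beta_\omega$-coin. $B_1$ is the mean cost of one draw from $\sK\sM_\omega(X,\cdot)$, where $X\sim p$ is independent of $\omega$.
\end{theorem}

The proof is in Appendix~\ref{app:atom}. Condition (ii) has to be proved, but no density in it is ever evaluated. Condition (iii) concerns only two trajectories, and only on average over $\omega$. For a bad $\omega$, the number $\beta_\omega$ is small and the algorithm is still correct.

\section{Conclusion and future work}
Smooth strongly log-concave densities can be sampled exactly with a nearly linear number of function values. The result is theoretical: the constants in~\eqref{eq:par} are large, and we report no experiments.

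Two questions remain. First, can the linear dependence on $\kappa$ be improved while keeping exactness and nearly linear cost in $d$? Our coupling needs high friction, which prevents acceleration. Second, does the same bound hold for an oracle that returns only coordinate partial derivatives? Our proof relies on~\eqref{eq:sphere}, which fails for coordinate directions.

\section{Broader Impact}
Exact samples give unbiased Monte Carlo estimates and need no burn-in. We expect no direct societal effect from this theoretical work.

\appendix

\section{Proof of the lower bound (Theorem~\ref{thm:lower})}\label{app:lower}
A request at $x$ reveals only $y\cdot x$. Condition on the internal randomness and on the first $n$ answers. By induction on $n$, the vector $y$ is then Gaussian with covariance $2\Pi_n$, where $\Pi_n$ projects onto the orthogonal complement of the first $n$ query points. The rank of $\Pi_n$ is at least $d-n$.

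Let $Q$ be the number of requests and $X$ the output. The conditioning determines whether $Q=n$, and on that event it determines $X$. Hence $\EE|X-y|^2\ge2(d-\EE Q)$. Exactness means that $X\sim\mathcal N(y,I_d)$ given $y$, so the left side equals $d$.\qed

\section{Proof of exactness of the regeneration scheme (Theorem~\ref{thm:atom})}\label{app:atom}
We first build the coin used in Step 2(b).

\begin{lemma}\label{lem:ratio}
Given an $\alpha$-coin and a $\beta$-coin with $\alpha>0$ and $\beta\le\alpha/2$, one can produce a $\beta/\alpha$-coin with $O(1/\alpha)$ expected tosses.
\end{lemma}
\begin{proof}
Choose one of the two coins uniformly and toss it. Repeat until a toss succeeds, and report whether the successful coin was the $\beta$-coin. This takes $2/(\alpha+\beta)$ tosses on average and gives a $t$-coin with $t=\beta/(\alpha+\beta)\le1/3$. Lemma~\ref{lem:huber} turns it into a $2t$-coin.

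Now draw $k\ge1$ with probability $2^{-k}$, and declare success if $k$ tosses of the $2t$-coin all succeed. The probability of success is $\sum_{k\ge1}t^k=\beta/\alpha$. Wald's identity gives the number of tosses.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:atom}]
\textbf{Step 1: the law of the output.}
By (ii), $\beta_\omega\le\alpha_\omega(x)/2$ for all $\omega$ and $x$. Therefore
\[
\sR_\omega(x,\cdot)=\frac{\sK\sM_\omega(x,\cdot)-\beta_\omega\delta_{z_\omega}}{1-\beta_\omega}
\]
is a Markov kernel, where $\delta_z$ is the point mass at $z$. Steps 2(a)--(c) sample $\sR_{\omega_j}(X,\cdot)$ by rejection.

Put $\psi=\EE[\beta_\omega\delta_{z_\omega}]$ and $\bar\sR=\EE[(1-\beta_\omega)\sR_\omega]$. Then $\sK\sM(x,\cdot)=\psi+\bar\sR(x,\cdot)$, so (i) gives $p=\psi+p\bar\sR$. Each $\bar\sR(x,\cdot)$ has mass $1-\bar\beta<1$. Iterating,
\[
p=\sum_{n\ge0}\psi\bar\sR^n .
\]
The term $\psi\bar\sR^n$ is the law of the output restricted to the event $\{N=n+1\}$. Thus the output has law $p$.

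\textbf{Step 2: the cost.}
Fix $\omega$ and $x$, and consider one draw from $\sR_\omega(x,\cdot)$. It takes $1/(1-\beta_\omega)\le2$ proposals on average. Each proposal calls Lemma~\ref{lem:ratio} with probability $\alpha_\omega(x)$, and such a call makes $O(1/\alpha_\omega(x))$ tosses on average. So the expected number of draws and tosses is $O(1)$, uniformly in $(\omega,x)$.

The decision to make a draw or toss is independent of its own cost. The expected cost is therefore $O(B_0(\omega)+B_1(\omega,x))$, where these are the mean costs conditional on $(\omega,x)$.

On $\{N>j\}$, the point entering stage $j$ is the output of the same algorithm run with $\omega_{j+1},\omega_{j+2},\dots$. By Step 1 it has law $p$, and it is independent of $\omega_1,\dots,\omega_j$ and of the first $j$ coins. The event $\{N\ge j\}$ is independent of $\omega_j$. Hence the expected cost of all work with index $j$ is $O(\PP(N\ge j)(B_0+B_1))$. Summing over $j$ and using $\EE N=1/\bar\beta$ finishes the proof.
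\end{proof}

\section{Proof of the main result (Theorem~\ref{thm:main})}\label{app:main}
We verify the hypotheses of Theorem~\ref{thm:atom}. The main work is in (ii). Coupling will show that $\sI\sG\sP\sG(x,\cdot)$ dominates a multiple of $\nu$, up to an error of exponentially small density. The term $\frac12\sI$ in $\sK$ will then cover that error.

Below, $C$ denotes absolute constants that \emph{do not depend on $A$}, and $A$ is taken large compared with all of them. Each of $A,\kappa,d,\ell,R,1/r,\Lambda,\gamma,T$ is at most $e^{C\ell}$.

The algorithm uses only differences of values of $f$, so we may assume $\min f=f(x^*)=0$. Assumption~\ref{as} gives
\begin{equation}\label{eq:basic}
\begin{gathered}
\frac{|x-x^*|^2}{2\kappa}\le f(x),\qquad \frac{2f}{\kappa}\le|\nabla f|^2\le2f,\\
(2\pi)^{d/2}\le\int e^{-f}\le(2\pi\kappa)^{d/2},\qquad \EE_pe^{3f/4}\le4^d .
\end{gathered}
\end{equation}
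The last bound follows from $f(x^*+y/4)\le f(x^*+y)/4$ and a change of variables.

Define the open set
\[
\mathcal O=\{(x,v):|\nabla f(x)|<R,\ |v|<R\}.
\]
A trajectory is \emph{confined} if it stays in $\mathcal O$ during $[0,T]$. A probability measure $\rho$ is \emph{admissible} if $\rho\le e^{Ad\ell/2}p$. Initial positions are always independent of the seed. The next three lemmas are proved in Appendix~\ref{app:key}.

\begin{lemma}\label{lem:dyn}
(a) $|D|\le\delta$ on $\mathcal O$, and $|D|\le\delta+|\nabla f(x)||v|$ everywhere.

(b) The corrected dynamics preserves $p_2$. In particular $p\sP=p$.

(c) $\sP_\sigma(x,\cdot)$ can be sampled exactly from values of $f$. Averaged over $\sigma$ and $x\sim p$, the cost is at most $C\gamma dT$.
\end{lemma}

\begin{lemma}\label{lem:conf}
Start the uncorrected dynamics from an admissible law. The trajectory is confined with probability at least $1-e^{-3Ad\ell}$. The law of its final position, restricted to this event, is at most $2e^{Ad\ell/2}p$.
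\end{lemma}

\begin{lemma}\label{lem:contr}
Run the uncorrected dynamics from any $x$ and $x'$ with the same seed. The probability that both trajectories are confined and $|Y_\sigma(x)-Y_\sigma(x')|>r/(4d)$ is at most $e^{-3Ad\ell}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Step 1: preparation.}
When the preparation stops, $|\nabla f(x^0)|\le\frac54\sqrt{d/\kappa}$. Thus $f(x^0)\le d$ by~\eqref{eq:basic}.

Before it stops, $|\nabla f(x)|\ge\frac34\sqrt{d/\kappa}\ge3|\hat g-\nabla f(x)|$. Hence $f(x)\ge9d/(32\kappa)$ and
\[
f(x-\hat g)\le f(x)-\tfrac12|\nabla f(x)|^2+\tfrac12|\hat g-\nabla f(x)|^2\le\Big(1-\frac8{9\kappa}\Big)f(x).
\]
So the preparation costs $O(\kappa d\log(2+\kappa\Delta))$.

\textbf{Step 2: three basic facts.}
By Lemma~\ref{lem:dyn}(a), the probability of no flip along a confined trajectory is at least $e^{-\delta T}\ge1/2$. Thus
\begin{equation}\label{eq:noflip}
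\sP_\sigma(x,\{Y_\sigma(x)\})\ge\tfrac12\quad\text{if the uncorrected trajectory from $x$ is confined.}
\end{equation}

Suppose $|\nabla f(x)|\le R$ and $y$ lies in the cube of side $r$ around $x$. Then $|y-x|\le1/(2R)$, and
\begin{equation}\label{eq:accept}
|f(y)-f(x)|\le\frac12+\frac1{8R^2}\le\log2 .
\end{equation}
At such a point $x$, the kernel $\sG_U$ accepts with probability at least $1/2$.

Finally, run two uncorrected trajectories with a common seed from two admissible laws, and call their final positions $Y$ and $Y'$. Let $F$ be the event that both are confined and $|Y-Y'|\le r/(4d)$. Lemmas~\ref{lem:conf} and~\ref{lem:contr} give
\begin{equation}\label{eq:F}
\PP(F^c)\le3e^{-3Ad\ell}.
\end{equation}

\textbf{Step 3: the independence step.}
By~\eqref{eq:basic}, $|x-x^0|^2\le4\kappa(f(x)+d)$. The Gaussian part of $q$ therefore gives
\[
\frac{p(x)}{q(x)}\le2(4e\kappa)^{d/2}e^{-f(x)/2}\le e^{Cd\ell-f(x)/2}\qquad\text{for all }x .
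\]
Accepted moves from $x$ have density $p(y)\min\{q(y)/p(y),\,q(x)/p(x)\}$ in $y$. As in~\cite{MT}, it follows that
\begin{equation}\label{eq:res}
\sI(x,\cdot)\ge e^{-Cd\ell}p\qquad\text{for all }x .
\end{equation}

On the cube of side $r$ around $x^0$ we have $f\le d+1$ and $q\le r^{-d}$, so $p/q\ge e^{-Cd\ell}$ there. Let $\mathcal B=\{f\le C_0d\ell\}$, where $C_0$ is a large constant independent of $A$. If $x\notin\mathcal B$, a proposal in the cube is accepted with probability one. If $x\in\mathcal B$, both $x$ and such a proposal lie in $\mathcal B$. Hence
\begin{equation}\label{eq:return}
\sI(x,\mathcal B)\ge\tfrac12\qquad\text{for all }x .
\end{equation}

For $x'\in\mathcal B$ we have $|\nabla f(x')|<R$. By~\eqref{eq:basic} and~\eqref{eq:accept}, $\cU_r(x')\le e^{Cd\ell}p$, so $\cU_r(x')$ is admissible. This includes $x'=x^0$.

\textbf{Step 4: condition (ii).}
Fix $x'\in\mathcal B$. Let $Y$ and $Y'$ be as in Step 2, started from $\cU_r(x^0)$ and $\cU_r(x')$ respectively. Apply~\eqref{eq:accept} to both copies of $\sG$ and~\eqref{eq:noflip} to $\sP$. This gives
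\[
\sG\sP\sG(x',\cdot)\ge\tfrac18\,\EE[\mathbf 1_F\,\cU_r(Y')]\ge\tfrac1{16}\,\EE[\mathbf 1_F\,\cU_{r'}(Y)].
\]
For the second inequality, note that on $F$ the cube of side $r'$ around $Y$ lies in the cube of side $r$ around $Y'$, and that $(r'/r)^d\ge1/2$.

By definition $\EE[\cU_{r'}(Y)]\ge\nu$. By~\eqref{eq:F}, the density of $\EE[\mathbf 1_{F^c}\,\cU_{r'}(Y)]$ is everywhere at most $\iota=6r^{-d}e^{-3Ad\ell}$. Together with~\eqref{eq:res} and~\eqref{eq:return}, this yields
\[
\sK(x,\cdot)\ge\tfrac12e^{-Cd\ell}p+\tfrac1{64}\max\{\nu-\iota,0\}\qquad\text{for all }x .
\]
Where $\nu>0$ we have $f\le d+Ad\ell$, and so $p\ge e^{-(A+C)d\ell}$. There the first term is larger than $\iota$. We conclude that $\sK(x,\cdot)\ge\nu/64$, which is (ii).

Condition (i) holds because $\sI$, $\sG$ and $\sP$ preserve $p$, and $\EE\sM_\omega=\sP\sG$. Integrating (ii) against $p$ also gives
\begin{equation}\label{eq:nup}
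\nu\le64\,p .
\end{equation}

\textbf{Step 5: condition (iii).}
In the definition of $\nu$, suppose the trajectory is confined and $f(Y_\sigma(\bar x))\le Ad\ell-1$. Then the draw is kept, by~\eqref{eq:accept}. Lemma~\ref{lem:conf} and~\eqref{eq:basic} bound the probability of a discard by
\[
e^{-3Ad\ell}+2e^{Ad\ell/2}\,4^d\,e^{-3(Ad\ell-1)/4}\le\tfrac12 .
\]
So $\nu$ has mass at least $1/2$. By~\eqref{eq:nup}, its normalization is admissible.

Now let $Y=Y_\sigma(\bar x)$ be the point determined by $\omega$. Let $Y'=Y_\sigma(X')$, where $X'$ is drawn from the normalization of $\nu$, independently of $\omega$. The shift $U$ is independent of both trajectories. On $F$, the conditional probability that $[Y']_U\ne[Y]_U$ is at most
\[
\sum_{i=1}^d\frac{|Y_i-Y_i'|}{r}\le\frac14 .
\]
When $F$ holds and the two lattice points agree, \eqref{eq:noflip} and~\eqref{eq:accept} give $\sM_\omega(X',\{z_\omega\})\ge1/4$. Therefore
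\[
\EE\,\nu\sM_\omega(\{z_\omega\})\ge\tfrac12\cdot\tfrac34\cdot\tfrac14\,\PP(F)\ge\tfrac1{16},
\]
and $\bar\beta\ge2^{-11}$.

\textbf{Step 6: cost.}
An uncorrected run costs $2\gamma dT$ on average, and a Metropolis step costs $O(1)$. Every corrected run counted in $B_1$ starts from $p$. The one counted in $B_0$ starts from $\nu\le64p$. In each case the starting point is independent of the seed, so Lemma~\ref{lem:dyn}(c) gives
\[
B_0+B_1\le C\gamma dT=4CA^{11}\kappa d\,\ell^5 .
\]
Theorem~\ref{thm:atom} and Step 1 complete the proof.
\end{proof}

\section{Key lemmas in the proof of Theorem~\ref{thm:main}}\label{app:key}
By~\eqref{eq:sphere} and~\eqref{eq:par},
\begin{equation}\label{eq:clip}
\PP(|y\cdot\e|>\Lambda)\le2e^{-A^2\ell/2}\qquad\text{whenever }|y|\le R .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:dyn}]
\textbf{(a)} Write
\[
D_0(y,v)=d\,\EE_\e\big[(y\cdot\e)(v\cdot\e)-\chi(y\cdot\e)\chi(v\cdot\e)\big].
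\]
The bracket has modulus at most $|y\cdot\e||v\cdot\e|$, so $|D_0|\le|y||v|$ by Cauchy--Schwarz. The bracket also vanishes unless one of the two projections exceeds $\Lambda$ in modulus. By~\eqref{eq:clip}, $|D_0|\le4dR^2e^{-A^2\ell/2}\le\delta/2$ when $|y|,|v|\le R$. The second term of $D$ has modulus at most $d\Lambda\eta/2\le\delta/2$, by~\eqref{eq:fd}.

\textbf{(b)} The process does not explode. Indeed, there are finitely many kicks, $|v|$ is constant between kicks, and $\varrho$ is continuous and hence locally bounded.

Since $D$ is odd in $v$,
\begin{equation}\label{eq:odd}
\varrho(x,v)-\varrho(x,-v)=\EE_\e D=v\cdot\nabla f(x)-d\,\EE_\e[\chi(g(x,\e))\chi(v\cdot\e)].
\end{equation}
A kick in direction $\e$ maps the density $p_2$ to $(1-u\chi(v\cdot\e))p_2$, with $u$ as in~\eqref{eq:kick}. Let $\mathcal J$ be the positive operator that maps a density to the rate density of arrivals by kicks and flips. By~\eqref{eq:odd},
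\[
\begin{aligned}
\mathcal Jp_2&=\Big(\gamma d-d\,\EE_\e[\chi(g(x,\e))\chi(v\cdot\e)]+\varrho(x,-v)\Big)p_2\\
&=v\cdot\nabla_xp_2+\big(\gamma d+\varrho(x,v)\big)p_2 .
\end{aligned}
\]
Let $\mathcal T_t$ transport a density along straight lines for time $t$, with killing at rate $\gamma d+\varrho$. Integrating the last identity along these lines gives
\[
p_2=\mathcal T_tp_2+\int_0^t\mathcal T_{t-s}\mathcal Jp_2\rd s .
\]
Substitute this formula into itself $k$ times and drop the nonnegative remainder. What is left is the density at time $t$ of the process started from $p_2$, restricted to paths with at most $k$ jumps. This density is therefore at most $p_2$. Letting $k\to\infty$, the law at time $t$ is at most $p_2$. Both are probability measures, so they are equal.

\textbf{(c)} We simulate the flips by thinning. The function
\[
H(x)=\sqrt{2(f(x)-f(x^0)+d)}
\]
costs one evaluation. It satisfies $|\nabla f|^2\le2f\le H^2\le2f+2d$, and so it is $1$-Lipschitz.

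Cut $[0,T]$ at the kick times and at the integers. On a piece that starts in the state $(x,v)$, both $|\nabla f(x_t)|$ and $|v_t|$ are at most $W=H(x)+|v|$, whatever flips occur. Put $B=\delta$ if $W<R$, and $B=1+W^2$ otherwise. By (a), $|D|\le B$ on the piece. Generate candidate times at rate $B$. At each one, draw a fresh $\e$ and a uniform $\xi'\in(0,1)$, and flip if
\[
\xi'B<D(x_t,v_t,\e).
\]
This produces flips at rate exactly $\varrho$.

The comparison can be decided from values of $f$. Once $g(x_t,\e)$ is known, $D$ is an explicit function of $\nabla f(x_t)$, with Lipschitz constant at most $|v_t|+2d\Lambda$. In round $j=1,2,\dots$, use $2d$ evaluations and a small enough spacing to determine $D$ within $4^{-j}B$. The comparison remains undecided after round $j$ with probability at most $4^{1-j}$. So each candidate costs $O(d)$ on average.

At each time $t$ in a piece, $W\le W_t:=H(x_t)+2|v_t|$. If the process starts from $p_2$, then $(x_t,v_t)\sim p_2$ by (b). Since $W_t^2\le4f(x_t)+4d+8|v_t|^2$, \eqref{eq:basic} gives $\EE e^{W_t^2/32}\le e^{Cd}$. The mean candidate rate is therefore at most
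\[
\delta+\EE\big[(1+W_t^2)\mathbf 1_{W_t\ge R}\big]\le\delta+64\,e^{Cd-R^2/64}\le1 .
\]
The candidates cost $O(dT)$ in total. The kicks and the values of $H$ cost $O(\gamma dT)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:conf}]
Condition on the starting point and the seed. By Lemma~\ref{lem:dyn}(a), with probability at least $e^{-\delta T}\ge1/2$, the corrected and uncorrected trajectories agree up to the earlier of $T$ and the exit time from $\mathcal O$. Hence the law of the uncorrected trajectory, stopped at that time, is at most $2e^{Ad\ell/2}$ times the corresponding law for the corrected dynamics started from $p_2$. With Lemma~\ref{lem:dyn}(b), this proves the second claim.

It remains to bound the exit probability of this stationary process. The speed changes only at kicks, and a kick maps $p_2$ to a density at most $\frac32p_2$. Counting the expected number of kicks that lead to $|v|\ge R$, we find
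\[
\PP\Big(\sup_{t\le T}|v_t|\ge R\Big)\le\big(1+\tfrac32\gamma dT\big)\,2^{d/2}e^{-R^2/4}.
\]
For the position, $|\nabla f|\ge R$ implies $e^{f/2}\ge e^{R^2/4}$. Using $|\nabla f|\le\sqrt{2f}\le2e^{f/4}$ and~\eqref{eq:basic},
\[
\EE\sup_{t\le T}e^{f(x_t)/2}\le\EE_pe^{f/2}+\frac T2\,\EE_{p_2}\big[|v||\nabla f|e^{f/2}\big]\le(1+T\sqrt d)\,4^d .
\]
By Markov's inequality, the stationary process leaves $\mathcal O$ with probability at most $e^{Cd\ell-A^2d\ell/4}$. Multiplying by $2e^{Ad\ell/2}$ gives at most $e^{-3Ad\ell}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:contr}]
We bound a moment of the distance whose order is proportional to $d$. For the two trajectories, put
\[
a=x_t-x_t',\qquad b=v_t-v_t',\qquad w=\nabla f(x_t)-\nabla f(x_t').
\]
Convexity and smoothness give $|w|^2\le a\cdot w\le|a|^2$, and strong convexity gives $a\cdot w\ge|a|^2/\kappa$. With $\zeta=e^{-A^2\ell}$, define
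\[
V=|\gamma a+b|^2+3|b|^2+\zeta^2,\qquad E=|b|^2+a\cdot w .
\]
Then
\begin{equation}\label{eq:VE}
\max\{\tfrac34\gamma^2|a|^2,\,3|b|^2,\,E\}\le V-\zeta^2\le2\gamma^2|a|^2+5|b|^2\le2\gamma^2\kappa E .
\end{equation}
Let $\mathcal L$ be the generator of the pair, and let $\tau$ be the first time either trajectory is outside $\mathcal O$. In Steps 1--3 both states lie in $\mathcal O$.

\textbf{Step 1: one kick.}
The distribution function of $\varphi_u$ is $\int_{-\infty}^s\varphi+u\int_{|s|}^\infty\chi\varphi$, and $0\le\int_{|s|}^\infty\chi\varphi\le\varphi(s)$. Since $\varphi_u\ge\varphi/2$, implicit differentiation gives $|\partial_uS_u|\le2$. The mean of $\varphi_u$ is $-mu$, where
\[
m=\int s\chi(s)\varphi(s)\rd s=\int_{-\Lambda}^\Lambda\varphi\ \ge\ 1-2e^{-\Lambda^2/2}.
\]
Let $u$ and $u'$ be the parameters in~\eqref{eq:kick} for the two trajectories. A kick replaces the component $b\cdot\e$ by $-k$, where $k=S_{u'}(\xi)-S_u(\xi)$. We have
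\begin{equation}\label{eq:k}
|k|\le\frac2\gamma\big(|w\cdot\e|+\eta\big),\qquad
\EE[k\mid\e]=\frac m\gamma\big(\chi(g(x_t,\e))-\chi(g(x_t',\e))\big).
\end{equation}
The kick changes $V$ by
\begin{equation}\label{eq:J}
J=-2\gamma(a\cdot\e)(b\cdot\e+k)+4\big(k^2-(b\cdot\e)^2\big).
\end{equation}

\textbf{Step 2: the drift of $V$.}
Between kicks, $\dot V=2\gamma^2a\cdot b+2\gamma|b|^2$. Adding $\gamma d\,\EE J$, the terms in $a\cdot b$ cancel, and
\[
\mathcal LV=-2\gamma|b|^2-2\gamma^2d\,\EE[k\,(a\cdot\e)]+4\gamma d\,\EE k^2 .
\]
In the formula for $\EE[k\mid\e]$, we first replace $g$ by the directional derivative, using~\eqref{eq:fd}. We then remove $\chi$, using~\eqref{eq:clip} and the fact that $s-\chi(s)$ is $1$-Lipschitz. Finally we replace $m$ by $1$. The result is
\[
\gamma d\,\EE[k\,(a\cdot\e)]\ge a\cdot w-d\eta|a|-\big(4de^{-A^2\ell/2}+2e^{-\Lambda^2/2}\big)|a|^2 .
\]
Also $4\gamma d\,\EE k^2\le32(|w|^2+d\eta^2)/\gamma$. Since $\gamma\ge8$, $|a|^2\le V$ and $\eta\le(\eta/\zeta)\sqrt V$, we obtain
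\begin{equation}\label{eq:drift}
\mathcal LV\le-\tfrac32\gamma E+\gamma\delta V .
\end{equation}

\textbf{Step 3: the drift of a high power of $V$.}
We use the sub-Gaussian norm $\|\cdot\|_{\psi_2}$ and the sub-exponential norm $\|\cdot\|_{\psi_1}$; see~\cite[Chapter 2]{Ver}. They satisfy $\|XX'\|_{\psi_1}\le\|X\|_{\psi_2}\|X'\|_{\psi_2}$. Moreover, if $\|X\|_{\psi_1}\le1/2$, then
\begin{equation}\label{eq:psi}
\EE[e^X-1-X]\le\sum_{j\ge2}\frac{\EE|X|^j}{j!}\le\sum_{j\ge2}2\|X\|_{\psi_1}^j\le4\|X\|_{\psi_1}^2 .
\end{equation}
By~\eqref{eq:sphere}, $\|y\cdot\e\|_{\psi_2}\le C|y|/\sqrt d$. From~\eqref{eq:J},
\[
|J|\le\big(|b\cdot\e|+|k|\big)\big(2\gamma|a\cdot\e|+4|b\cdot\e|+4|k|\big).
\]
By~\eqref{eq:VE} and~\eqref{eq:k}, the two factors have $\psi_2$ norms at most $C\sqrt{(E+d\eta^2)/d}$ and $C\sqrt{V/d}$. Since $d\eta^2\le\delta V$,
\[
\|J/V\|_{\psi_1}^2\le\frac C{d^2}\,\frac{E+\delta V}V\le\frac{2C}{d^2}.
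\]
Let $n=c_0d$, where $c_0>0$ is a small constant independent of $A$. Then~\eqref{eq:psi} applies to $X=nJ/V$ and gives
\[
\gamma d\,\EE\big[e^{nJ/V}-1-nJ/V\big]\le\frac{n\gamma}2\,\frac{E+\delta V}V .
\]
Combine this with $(V+J)^n\le V^ne^{nJ/V}$ and~\eqref{eq:drift}:
\[
\mathcal LV^n\le n\gamma V^{n-1}(-E+2\delta V).
\]
Put $h=1/(8\gamma\kappa)$. Then $\gamma E\ge4h(V-\zeta^2)$ by~\eqref{eq:VE}, and $2\gamma\delta\le h$. Therefore
\[
\mathcal LV^n\le hn\,V^n\Big(-3+\frac{4\zeta^2}V\Big)\le-hn\,V^n+2hn\,(2\zeta^2)^n .
\]
For the last inequality, consider $V\ge2\zeta^2$ and $\zeta^2\le V<2\zeta^2$ separately.

\textbf{Step 4: conclusion.}
Condition on $v_0$. We may assume that both initial states lie in $\mathcal O$, since otherwise the event in the lemma is empty. At time zero, $b=0$ and $|a|\le2\kappa R$, so $V_0\le e^{C\ell}$.

The function $V$ is bounded up to and including time $\tau$, because $\mathcal O$ is bounded and $|J|\le CV$. We may therefore apply Dynkin's formula to $e^{hnt}V_t^n$, stopped at $\tau$. Since $hT=A^3\ell/8$, it gives
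\[
\EE\big[V_T^n\mathbf 1_{\tau>T}\big]\le\big(e^{-hT}V_0\big)^n+2(2\zeta^2)^n\le3(2\zeta^2)^n .
\]
By Markov's inequality and $|a|^2\le V$, the probability in the lemma is at most
\[
3\Big(\frac{32\,d^2\zeta^2}{r^2}\Big)^{c_0d}\le3e^{-c_0A^2d\ell}\le e^{-3Ad\ell}.\qedhere
\]
\end{proof}

\end{document}
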